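\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\begin{document}
\title{Empirical Likelihood Estimation of a Large\\ Covariance Matrix with Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyse the empirical likelihood estimator of a $p\times p$ covariance matrix with $m$ prescribed zeros and unknown mean, when $m$ and the sample size $n$ are of order $p^2$. The positions of the zeros and the true matrix $\Sigma$ are arbitrary, and the data follow a normal scale mixture such as the multivariate $t$. We first show that the estimator begins to exist at $n=2m$. Above this threshold it converges to a multiple $c\Sigma$, and $c<1$ for every mixture except the normal itself. We then find the exact error that remains when the scale is corrected, and compare it with the errors of maximum likelihood and dual estimation. Its limit is bounded uniformly over mixing distributions, whereas theirs grow with the kurtosis.\\[0.1cm]
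{\scriptsize {\em Some key words}: Covariance graphs; Elliptical distribution; Empirical likelihood; High-dimensional asymptotics; Inconsistency; Phase transition}
\end{abstract}

\section{Introduction}

Each zero prescribed in a covariance matrix removes a parameter, but it also adds a constraint that an estimator has to meet. Take a random vector of length $p$ with covariance matrix
\begin{equation}
\Sigma=\begin{pmatrix}
\sigma_{11}&\sigma_{12}&0&\cdots&0\\
\sigma_{12}&\sigma_{22}&\sigma_{23}&\cdots&0\\
0&\sigma_{23}&\sigma_{33}&\cdots&0\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
0&0&0&\cdots&\sigma_{pp}
\end{pmatrix}.
\end{equation}
Its covariance graph is the chain $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow p$. For $p=100$ there are $f=199$ free entries and $m=4851$ constraints.

Chaudhuri, Drton and Richardson (2007) compare three estimators for such models. Two are derived from normality: the maximum likelihood (ML) estimator and the dual estimator of Kauermann (1996). The third is meant for non-normal data. It uses empirical likelihood (EL) to reweight the sample until the weighted covariance matrix has the required zeros. Those authors had difficulty finding feasible weights in small samples, and they warn that sparse graphs demand many observations. In their simulations with $p=4$, EL was more biased than ML, but had the smaller mean squared error under a $t$ distribution.

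This raises three questions. How many observations does EL need? What does it estimate when the sample is only a few times that size? When is it more accurate than the normal-theory methods? We answer them for normal scale mixtures and for all graphs in which a positive proportion of the edges is missing.
\begin{enumerate}
\item With probability tending to one, the estimator exists if $n\ge(2+\varepsilon)m$ and does not exist if $n\le(2-\varepsilon)m$ (Theorem~\ref{thm:exist}).
\item If $m/n\to\gamma\in(0,1/2)$, it converges to $c\Sigma$, where $c$ is determined by two scalar equations (Theorem~\ref{thm:limit}). For normal data $c=1$, and otherwise $c<1$ (Theorem~\ref{thm:bias}). In this regime EL is therefore inconsistent on exactly those mixtures for which it was intended.
\item Apart from the scale, its squared relative error is asymptotically $2rf/n$, with $r$ given by the same equations. For ML and dual estimation, $r$ is replaced by a kurtosis parameter $\kappa$ (Theorem~\ref{thm:ml}). The factor $r$ has a bound depending only on $\gamma$, and it tends to $\pi$ at the existence threshold for every mixing distribution.
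\end{enumerate}
No condition is placed on the eigenvalues of $\Sigma$. We treat the estimator as originally defined, with the mean estimated jointly, so the optimization problem is not convex. The results hold for every global maximizer.

\section{Covariance graph models}

\subsection{Non-parametric model}

Let $G$ be a bi-directed graph on $\{1,\dots,p\}$ with $m$ non-adjacent pairs, and put $f=p(p+1)/2-m$. Write $\mathbf P(G)$ for the positive definite matrices that vanish at these pairs. We observe i.i.d.\ vectors $Y_1,\dots,Y_n$ with unknown mean $\mu$ and covariance matrix $\Sigma\in\mathbf P(G)$. For a probability vector $w$ let
\[
\mu_w=\sum_kw_kY_k,\qquad \Sigma_w=\sum_kw_k(Y_k-\mu_w)(Y_k-\mu_w)'.
\]
Call $w$ {\em feasible} if $\Sigma_w$ has the prescribed zeros. The EL estimator {\em exists} if some feasible $w$ has only positive entries. It is then $\hat\Sigma_E=\Sigma_{\hat w}$, where $\hat w$ maximizes $\prod_knw_k$ over the compact set of feasible vectors.

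With $S$ the sample covariance matrix, the ML estimator $\hat\Sigma_M$ minimizes $\log\det\Omega+\tr(\Omega^{-1}S)$ over $\Omega\in\mathbf P(G)$. The dual estimator $\hat\Sigma_D$ minimizes $\tr(\Omega S^{-1})-\log\det\Omega$.

For symmetric matrices put $\ip AB=\tr(AB)$. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For random variables, $\|\cdot\|_s$ is the $L^s$ norm. We assess an estimator through
\begin{equation}
\hat C=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2},\qquad
\mathcal L(\hat\Sigma)=\big\|p\,\hat C/\tr\hat C-I\big\|^2 .
\end{equation}
The {\em shape error} $\mathcal L$ does not change when $\hat\Sigma$ is rescaled.

\subsection{Scale mixture model}

We assume throughout that
\begin{equation}\label{eq:model}
Y_k=\mu+R_k\Sigma^{1/2}z_k,\qquad z_k\sim\mathcal N(0,I),\qquad \E R^2=1,\quad \E R^{-4}<\infty,
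\end{equation}
where $R_k>0$ is independent of $z_k$ and has a fixed distribution. This covers the normal distribution and all $t$ distributions with finite variance. We put $T=R^{-2}$.

All limits are taken as $p\to\infty$ along any sequence of graphs with
\begin{equation}
\liminf m/p^2>0,
\end{equation}
and any sequence $\Sigma\in\mathbf P(G)$. Except in the statement of Theorem~\ref{thm:exist}, we assume $m/n\to\gamma\in(0,\infty)$, so that $n\asymp p^2$. The symbol $\lesssim$ hides constants that do not depend on $p$, and w.h.p.\ means with probability tending to one.

Let $U$ be the space of matrices $\Sigma^{1/2}A\Sigma^{1/2}$ with $A$ symmetric and supported on the non-adjacent pairs. It has dimension $m$. Since $\tr(A\Sigma)=0$, it lies in the space $\mathcal S_0$ of symmetric matrices with trace zero. Let $\Pi$ be the orthogonal projection onto $U$, and $\Pi^\perp$ the projection onto the complement of $U$ in $\mathcal S_0$, which has dimension $f-1$. Then $w$ is feasible if and only if
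\begin{equation}\label{eq:feas}
\Pi C_w=0,\qquad C_w=\sum_kw_kR_k^2z_kz_k'-x_wx_w',\qquad x_w=\sum_kw_kR_kz_k .
\end{equation}

\section{Existing results on many constraints}

\subsection{Empirical likelihood}

For a fixed number of constraints, EL is consistent and efficient (Qin and Lawless, 1994; Owen, 2001). Newey and Smith (2004) showed that its bias of order $1/n$ does not grow with the number of constraints, which is a standard argument in its favour. Hjort, McKeague and Van Keilegom (2009) and Chang, Chen and Chen (2015) let this number increase, but much more slowly than $n$. The weights are then close to uniform. For $m\asymp n$ they are not, and we shall find a bias of order one.

\subsection{Convex hulls and ellipsoid fitting}

If the mean is known, feasibility asks whether a random convex hull contains the origin. For symmetric laws in $\mathbb R^m$, Wendel's (1962) formula puts the threshold at $2m$. Wagner and Welzl (2001) proved that no absolutely continuous law does better, and Tsao (2004) used Wendel's formula in bounding the coverage of EL regions. Tikhomirov (2023) treats independent coordinates, and Hayakawa, Lyons and Oberhauser (2023) give general bounds up to constant factors.

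The closest work on vectors that are quadratic in the data concerns ellipsoid fitting. Bandeira and Maillard (2023) found the threshold for approximate fits, and Misiakiewicz and Wen (2026) and Koehler and Sohn (2026) the threshold for exact fits. In view of these results the constant $2$ is the expected one. We share with Koehler and Sohn the use of restricted lower bounds to pass from approximate to exact statements. Those problems are convex, however, whereas (\ref{eq:feas}) is quadratic in $w$ and is solved by every point mass. Moreover, the bias and shape error concern the directions left free by the constraints, which feasibility does not describe.

The technique of \S\ref{sec:approx} is the leave-one-out method of El Karoui et al.\ (2013) and El Karoui (2018). Splitting a fitted score into a possibly non-normal mean part and a normal fluctuation also appears in Yaakoubi et al.\ (2026), who assume asymptotic normality of the minimizer. We prove the normality that we need.

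\section{The feasible weights}

In this section we show that a feasible vector, other than a point mass, must draw on a positive fraction of the sample. This is what allows us to control the term $x_wx_w'$.

\subsection{Quadratic features}

From now on we condition each $z_k$ on $|z_k|^2\le2p$. This changes the law of the sample by $o(1)$ in total variation. The new density of $z$ is at most twice the normal density, so moment and small-ball bounds carry over. Put
\[
\psi=c_p\big(zz'-|z|^2I/p\big),\qquad \phi=\Pi\psi .
\]
By rotation invariance we can choose $c_p\to2^{-1/2}$ so that, for $A\in\mathcal S_0$ and fixed $s$,
\begin{equation}\label{eq:mom}
\E\psi=0,\qquad \E\ip\psi A^2=\|A\|^2,\qquad \|\ip\psi A\|_s\lesssim\|A\|,\qquad \|\psi\|\lesssim\sqrt n .
\end{equation}
If $B$ is a linear operator on $\mathcal S_0$, the gradient of $z\mapsto\ip\psi{B\psi}$ has length $O(\|B\|_\op|z|^3)$. The Gaussian Poincar\'e inequality in $L^s$ gives
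\begin{equation}\label{eq:quad}
\|\ip\psi{B\psi}-\tr B\|_s\lesssim p^{3/2}\|B\|_\op .
\end{equation}
Taking $B=\Pi$ and $s=6$ shows that $\min_k\|\phi_k\|^2\ge m/2$ w.h.p.

Below, $Z$ denotes a standard normal variable independent of everything else.

\begin{lemma}\label{lem:clt}
Let $A_0,A_1\in\mathcal S_0$ have bounded Frobenius norms, with $\|A_1\|_\op\to0$ and $\ip{A_0}{A_1}\to0$. Then the quadratic Wasserstein distance between the laws of $(\ip\psi{A_0},\ip\psi{A_1})$ and $(\ip\psi{A_0},\|A_1\|Z)$ tends to zero.
\end{lemma}
\begin{proof}
We may take $z$ normal. A joint cumulant of order $s\ge3$ is a fixed linear combination of traces of products of $s$ factors $A_0$ or $A_1$. It is $O(\|A_1\|_\op)$ if $A_1$ occurs. The covariance also tends to zero. The variables have uniformly exponential tails, so the method of moments applies along subsequences.
\end{proof}

We write $a\prec b$ if $a\lesssim b(\log n)^K$ for some constant $K$.

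\begin{lemma}\label{lem:mart}
Let $D_1,\dots,D_n\in\mathcal S_0$ be martingale differences. Suppose that $\E[\ip{D_k}A^2\mid\mathcal F_{k-1}]\le\Lambda_k\|A\|^2/n^2$ for all $A$, and that every fixed moment of $\Lambda_k$ and $\sqrt n\|D_k\|$ is $\prec1$, uniformly in $k$. Then $\|\sum_kD_k\|_\op\to0$ in probability.
\end{lemma}
\begin{proof}
Let $M_k$ be the partial sums. By Burkholder's inequality the moments of $\|M_k\|$ are $\prec1$. Applying the hypothesis to each coordinate of $D_ke$, for a unit vector $e$, gives $\E[D_k^2\mid\mathcal F_{k-1}]\preceq p\Lambda_kn^{-2}I$. Hence
\[
\E\tr M_k^4-\E\tr M_{k-1}^4\le\E\big[6\tr(M_{k-1}^2D_k^2)+4\|M_{k-1}\|\|D_k\|^3+\|D_k\|^4\big]\prec n^{-3/2}.
\]
Summation yields $\E\tr M_n^4\to0$.
\end{proof}

\begin{lemma}\label{lem:rip}
W.h.p., every $a\in\mathbb R^n$ satisfies
\[
\Big\|\sum_ka_k\psi_k\Big\|\lesssim\sqrt n\,|a|,\qquad
\sqrt n\,|a|\lesssim|a|_1+\Big\|\sum_ka_k\phi_k\Big\| .
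\]
\end{lemma}
\begin{proof}
We use Theorem 2.1 of Gu\'edon et al.\ (2017), with tail exponent $10$ and their parameters $\sigma=3$, $t=n^{1/4}$. It implies the following. Let $\xi_1,\dots,\xi_n$ be independent vectors of norm $O(\sqrt n)$ whose unit linear functionals have uniformly bounded tenth moments. For every $\eta>0$ there is $\delta>0$ such that w.h.p.
\[
\Big|\,\big\|\textstyle\sum_k a_k\xi_k\big\|^2-\sum_ka_k^2\|\xi_k\|^2\Big|\le\eta n|a|^2
\]
for all $a$ with at most $\delta n$ non-zero entries.

The first claim follows by taking $\xi_k=\psi_k$ and splitting $a$ into a bounded number of sparse vectors. For the second, write $a=a^1+a^2$, where $a^1$ holds the $\lfloor\delta n\rfloor$ entries largest in absolute value. Then $\sqrt n|a^2|\lesssim|a|_1$. With $\xi_k=\phi_k$ and $\eta$ small,
\[
\sqrt n|a^1|\lesssim\Big\|\sum_ka^1_k\phi_k\Big\|\lesssim\Big\|\sum_ka_k\phi_k\Big\|+\sqrt n|a^2|.\qedhere
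\]
\end{proof}

\subsection{The effect of estimating the mean}

The weights themselves need not be spread out, since $w$ may be close to a point mass. The right quantities are
\begin{equation}
d_k=R_k^2w_k(1-w_k),\qquad M_w=\sum_kd_kz_kz_k' .
\end{equation}

\begin{proposition}\label{prop:spread}
W.h.p., every feasible $w$ that is not a point mass satisfies
\[
\sqrt n\,|d|+\|M_w\|_\op+\|C_w-M_w\|_*\lesssim|d|_1 .
\]
\end{proposition}
\begin{proof}
Dividing $d$, $M_w$ and $C_w$ by $|d|_1$, we may assume $|d|_1=1$. Let $W$ have columns $\sqrt{d_k}z_k$, and put $\theta_k^2=w_k/(1-w_k)$ with $\theta_k\ge0$. Then
\[
C_w=W(I+N)W',\qquad M_w=WW',\qquad N=\diag(\theta_k^2)-\theta\theta' .
\]
On the support of $w$, the matrix $I+N$ is congruent to $\diag(w)-ww'\succeq0$. Thus $N\succeq-I$. Also, $N$ has zero diagonal and at most one negative eigenvalue. It follows that $\|N\|_*\le2$, and
\begin{equation}\label{eq:nuc}
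\|C_w-M_w\|_*\le2\|M_w\|_\op .
\end{equation}
Put $\Theta=\sqrt n|d|$ and $J=p\max_kd_k$. Feasibility, (\ref{eq:nuc}) and Lemma~\ref{lem:rip} give $\Theta\lesssim1+\|M_w\|_\op$.

The norm of a $p\times k$ standard normal matrix exceeds $\sqrt p+\sqrt k+t$ with probability at most $e^{-t^2/2}$. By a union bound, w.h.p.\ every set $K$ of $k$ indices satisfies
\[
\Big\|\sum_{j\in K}z_jz_j'\Big\|_\op\lesssim p+k\log(en/k)\lesssim p+n^{1/4}k^{3/4}.
\]
Apply this to $\{j:d_j>t\}$, which has at most $\min(1/t,|d|^2/t^2)$ elements, and integrate over $0<t<\max_k d_k$. The result is $\|M_w\|_\op\lesssim J+\Theta^{1/2}$. Therefore
\begin{equation}\label{eq:J}
\Theta+\|M_w\|_\op\lesssim1+J ,
\end{equation}
and it remains to bound $J$.

Let $A_j=\phi_j/\|\phi_j\|\in U$ and $\zeta_{jk}=|z_k'A_jz_k|+|A_jz_k|^2$. Given $z_j$, the variables $\zeta_{jk}$, $k\ne j$, are independent with bounded moments of every order. A fourth moment bound and a union bound show that w.h.p.\ $\sum_{k\ne j}\zeta_{jk}^4\lesssim n$ for all $j$. Two applications of the Cauchy--Schwarz inequality then give
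\begin{equation}\label{eq:zeta}
\sum_{k\ne j}d_k\zeta_{jk}\lesssim\Theta^{1/2}.
\end{equation}
Choose $j$ with $d_j$ maximal. Write $W=W_0+W_1$, where $W_0$ retains only column $j$. As $N_{jj}=0$, we have $\tr(NW_0'A_jW_0)=0$, whence
\[
|\tr(NW'A_jW)|\le2\|N\|_*\|W\|_\op\|A_jW_1\|\lesssim\|M_w\|_\op^{1/2}\Theta^{1/4}.
\]
In the identity $\ip{A_j}{C_w}=0$, the term $d_jz_j'A_jz_j=d_j\|\phi_j\|/c_p$ is $\gtrsim J$. The other terms are bounded by (\ref{eq:zeta}) and the last display. With (\ref{eq:J}) we get $J\lesssim(1+J)^{3/4}$, so $J\lesssim1$.
\end{proof}

\section{Approximate weights from a convex problem}\label{sec:approx}

In this section we construct weights and a multiplier whose behaviour can be computed. We explain the idea, study the resulting scalar equations, and then derive these equations from the sample.

\subsection{The idea of the approximation}

If $x_w$ is dropped from (\ref{eq:feas}), the optimal weights satisfy $nw_kR_k^2=1/(T_k+\ip{\phi_k}\lambda)$ for a multiplier $\lambda\in U$. We expect $\ip{\phi_k}\lambda$ to consist of a normal term $\sigma Z$, due to the other observations, and a term proportional to $nw_kR_k^2$. This suggests a limit $V>0$ of $nw_kR_k^2$ with $1/V=T+\sigma Z+qV$. We therefore define
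\begin{equation}\label{eq:V}
V=V(T+\sigma Z,q),\qquad V(a,q)=\frac{\sqrt{a^2+4q}-a}{2q},
\end{equation}
and consider the following equations for $\sigma,q>0$:
\begin{equation}\label{eq:sys}
\gamma\sigma^2=q^2\,\E V^2,\qquad \tau\sigma^2=\E[V(\sigma Z+qV)].
\end{equation}
We need two cases. In {\em Case A}, $\gamma<1/2$, $\tau=0$ and $T=R^{-2}$. In {\em Case B}, $\gamma>1/2$ and $\tau=1$, and we redefine $T$ and all $T_k$ to be zero. Case B will certify that no estimator exists.

The logarithm has to be regularized. For $L>1$ choose a smooth non-decreasing $\chi:[0,\infty]\to[1/(2L),2L]$, constant near $0$ and near $\infty$, with $\min(x,L)\le\chi(x)\le\max(x,1/L)$. Define a convex function $\rho$ by $-\rho'(y)=\chi(1/y)$, where $1/y$ is read as $\infty$ for $y\le0$. For $q\ge0$ let $\nu(a,q)$ be the unique root of $\nu=-\rho'(a+q\nu)$. For bounded $q$, both $\nu$ and
\[
\alpha(a,q)=-\partial_a\nu=\frac{\rho''(a+q\nu)}{1+q\rho''(a+q\nu)}\ge0
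\]
are bounded and Lipschitz. Monotonicity of $\rho'$ gives, for $q>0$,
\begin{equation}\label{eq:clamp}
\min(V,L)\le\nu\le\max(V,1/L).
\end{equation}
Put $\tau_L=L^{-2}$ in Case A and $\tau_L=1$ in Case B. With $\nu=\nu(T+\sigma Z,q)$, the regularized equations for $\sigma,q>0$ are
\begin{equation}\label{eq:sysL}
\gamma\sigma^2=q^2\,\E\nu^2,\qquad \tau_L\sigma^2=\E[\nu(\sigma Z+q\nu)].
\end{equation}

\subsection{The scalar equations}

\begin{lemma}\label{lem:scalar}
In either case, (\ref{eq:sys}) has at most one solution. Any solutions of (\ref{eq:sysL}) converge, as $L\to\infty$, to a solution of (\ref{eq:sys}).
\end{lemma}
\begin{proof}
In Case B the second equation in (\ref{eq:sys}) reads $\sigma^2=1$, and the first then reads $\gamma=q+1/2$.

In Case A consider two solutions, and put $u_i=\sigma_iZ+q_iV_i=1/V_i-T$. Then $\E V_iu_i=0$ and $\E V_iZ=-\sqrt\gamma\|V_i\|_2$. Thus
\[
\E V_1u_2\le-\sigma_2\sqrt\gamma\|V_1\|_2+q_2\|V_1\|_2\|V_2\|_2=0,
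\]
and likewise $\E V_2u_1\le0$. So $\E(V_1-V_2)(1/V_1-1/V_2)\ge0$, which forces $V_1=V_2$. Now $u_1=u_2$ and $V_1>0$ imply that the solutions agree.

For the second claim it suffices, by (\ref{eq:clamp}) and dominated convergence, to keep $(\sigma,q)$ in a compact subset of $(0,\infty)^2$. We pass to subsequences freely. Equations (\ref{eq:sysL}) imply
\begin{equation}\label{eq:alt}
\tau_L\sigma=\E\nu Z+\sqrt\gamma\|\nu\|_2 .
\end{equation}
With $y=T+\sigma Z+q\nu$ we have $\nu y\le1+y_+/L$. Hence $\E\nu T+\tau_L\sigma^2\le1+O((1+\sigma)/L)$. As $\tau_L\ge L^{-2}$, this gives $\sigma\lesssim L$, and then
\begin{equation}\label{eq:apriori}
\E\nu T+\tau_L\sigma^2\lesssim1 ,
\end{equation}
with constants independent of $L$.

In Case B, (\ref{eq:apriori}) bounds $\sigma$. Since $\E\nu Z\ge-\|\nu\|_2/\sqrt2$, (\ref{eq:alt}) gives $q\ge\gamma-\sqrt{\gamma/2}>0$.

In Case A, (\ref{eq:apriori}) shows that the bounded variable $\nu/L$ tends to zero in probability. Hence $qL/\sigma=\sqrt\gamma L/\|\nu\|_2\to\infty$. By (\ref{eq:clamp}),
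\[
q\nu/\sigma\ge\min\{(Z+T/\sigma)_-,\,qL/\sigma\}.
\]
If $\sigma\to\infty$, Fatou's lemma would give $\gamma\ge\E Z_-^2=1/2$. So $\sigma$ is bounded. Suppose that $q\to0$ and $\sigma\to\sigma_0$. If $\sigma_0>0$, then $\nu\to\infty$ on $\{T+\sigma_0Z<0\}$, contradicting (\ref{eq:apriori}). If $\sigma_0=0$, then $\nu\to1/T$. In that event $\|\nu\|_2$ is bounded below and $\nu/\|\nu\|_2$ converges weakly in $L^2$ to a function of $T$. So $\E\nu Z/\|\nu\|_2\to0$, contradicting (\ref{eq:alt}).

In both cases $\sigma$ is now bounded above and $q$ below. If $q\to\infty$ then $q\nu\to\infty$ by (\ref{eq:clamp}), contradicting $q\|\nu\|_2=\sqrt\gamma\sigma$. The same equation now bounds $\sigma$ below.
\end{proof}

\subsection{Leave-one-out analysis}

Fix $L$, on which constants may now depend. Let $\lambda\in U$ minimize
\[
F(\lambda)=\sum_k\rho(T_k+\ip{\phi_k}\lambda)+\tfrac12n\tau_L\|\lambda\|^2,
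\]
and let $H$ be the Hessian at the minimizer. Put
\[
u_k=\ip{\phi_k}\lambda,\quad \nu_k=-\rho'(T_k+u_k),\quad g=\frac1n\sum_k\nu_k\psi_k,\quad
\hat\sigma=\|\lambda\|,\quad \hat q=\tr H^{-1}.
\]
Stationarity says that $\Pi g=\tau_L\lambda$.

\begin{lemma}\label{lem:loo}
The pair $(\hat\sigma,\hat q)$ is bounded in probability, and (\ref{eq:sysL}) has a solution. Each of the following tends to zero in probability:
\begin{enumerate}
\item the distance from $(\hat\sigma,\hat q)$ to the set of solutions of (\ref{eq:sysL});
\item the quadratic Wasserstein distance between the empirical law of $(T_k,u_k,\nu_k)$ and the law, given the sample, of $(T,\hat\sigma Z+\hat q\nu,\nu)$, where $\nu=\nu(T+\hat\sigma Z,\hat q)$;
\item $\|\lambda\|_\op$, $\|g\|_\op$ and $\|\Pi^\perp g\|^2-fn^{-2}\sum_k\nu_k^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\hat q\lesssim1$ and $\|g\|\le2L\sup_{\|A\|=1}n^{-1}\sum_k|\ip{\psi_k}A|$. Symmetrization and contraction (Ledoux and Talagrand, 1991) bound the $L^s$ norm of the supremum by a constant times one plus that of $\|n^{-1}\sum_k\epsilon_k\psi_k\|$, with independent signs $\epsilon_k$. So $\|g\|$ and $\|\lambda\|$ have bounded moments of all orders.

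A superscript $(j)$ means that observation $j$ is deleted, with the factor $n$ retained. Let $\E_j$ integrate over that observation. Put
\[
\Gamma_j=1+n^{-1}\Big\|\sum_{k\ne j}\psi_k\otimes\psi_k\Big\|_\op .
\]
By (\ref{eq:mom}) and the matrix Chernoff inequality (Tropp, 2012), $\|\Gamma_j\|_s\lesssim\log n$.

{\em Step 1: restoring one observation.} Let $H_j$ be the Hessian of $F^{(j)}$ at $\lambda^{(j)}$. Define
\[
X_j=\ip{\phi_j}{\lambda^{(j)}},\quad q_j=\ip{\phi_j}{H_j^{-1}\phi_j},\quad
\tilde\nu_j=\nu(T_j+X_j,q_j),\quad \delta_j=\tilde\nu_jH_j^{-1}\phi_j,
\]
and $\Delta_j=\lambda-\lambda^{(j)}$. Strong convexity gives $\|\Delta_j\|\lesssim n^{-1/2}$, and hence $\|g-g^{(j)}\|\lesssim\Gamma_jn^{-1/2}$.

By the definition of $\tilde\nu_j$, Taylor expansion gives $\nabla F(\lambda^{(j)}+\delta_j)=\sum_{k\ne j}e_k\phi_k$, with $|e_k|\lesssim\ip{\phi_k}{\delta_j}^2$. By (\ref{eq:mom}),
\[
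\E_j\sum_{k\ne j}\ip{\phi_k}{\delta_j}^4\lesssim\sum_{k\ne j}\|H_j^{-1}\phi_k\|^4\lesssim1/n .
\]
Strong convexity therefore yields
\begin{equation}\label{eq:loo}
\E_j\|\Delta_j-\delta_j\|^2\lesssim\Gamma_j/n^2 .
\end{equation}
For $k\ne j$ put $h_k=\rho''(T_k+\ip{\phi_k}{\lambda^{(j)}})$. Then
\[
\nu_k-\nu_k^{(j)}=-h_k\ip{\phi_k}{\delta_j}+O\big(\ip{\phi_k}{\delta_j}^2+|\ip{\phi_k}{\Delta_j-\delta_j}|\big),
\]
while $|\nu_j-\tilde\nu_j|\lesssim\sqrt n\|\Delta_j-\delta_j\|$. Summing against $\psi_k/n$, we obtain
\begin{equation}\label{eq:g}
g-g^{(j)}=\tilde\nu_jB_j\psi_j+r_j,\qquad \E_j\|r_j\|^2\lesssim\Gamma_j^3/n^2,
\end{equation}
where
\[
B_jA=\frac1n\Big(A-\sum_{k\ne j}h_k\ip{\phi_k}{H_j^{-1}\Pi A}\psi_k\Big).
\]
This operator does not involve observation $j$. It satisfies $\|B_j\|_\op\lesssim\Gamma_j/n$ and $\tr(\Pi^\perp B_j)=(f-1)/n$.

The same estimates show that $\max_{k\ne j}|\ip{\phi_k}{\Delta_j}|$ has $L^2$ norm $\prec n^{-1/4}$. With $\rho''_j=\rho''(T_j+u_j)$, it follows that $\E\|H-H_j-\rho''_j\phi_j\otimes\phi_j\|_\op=o(n)$. By the Sherman--Morrison formula, (\ref{eq:quad}) and (\ref{eq:loo}), the following hold up to errors that vanish in $L^1$:
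\begin{equation}\label{eq:cav}
\begin{gathered}
q_j\approx\tr H_j^{-1}\approx\hat q,\qquad \nu_j\approx\nu(T_j+X_j,\hat q),\qquad u_j\approx X_j+\hat q\nu_j,\\
\rho''_j\ip{\phi_j}{H^{-1}\phi_j}\approx\hat q\,\alpha(T_j+X_j,\hat q).
\end{gathered}
\end{equation}

{\em Step 2: fluctuations.} Let $\mathcal F_k$ be generated by the first $k$ observations. The martingale differences of $g$ are
\[
D_k=\E[g-g^{(k)}\mid\mathcal F_k]-\E[g-g^{(k)}\mid\mathcal F_{k-1}].
\]
By (\ref{eq:g}), both $D_k$ and $\Pi D_k$ satisfy the hypotheses of Lemma~\ref{lem:mart}, with $\Lambda_k$ a multiple of $\E[\Gamma_k^3\mid\mathcal F_{k-1}]$. Put $b=\E\lambda$. Then $\|g-\E g\|_\op$ and $\|\lambda-b\|_\op$ tend to zero in probability. Also $\E\ip b{\lambda-b}^2\prec1/n$.

{\em Step 3: the mean.} Let $(T,\psi)$ come from a new observation. By exchangeability and (\ref{eq:cav}), every deterministic $A\in\mathcal S_0$ of bounded norm satisfies
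\begin{equation}\label{eq:mean}
\ip{\E g}A=\E\big[\nu_1\ip{\psi_1}A\big]=\E\big[\nu(T+\ip\psi\lambda,\hat q)\ip\psi A\big]+o(1).
\end{equation}
Here we first express $\nu_1$ through $(\lambda^{(1)},\tr H_1^{-1})$, then exchange observation $1$ for the new one, and finally return to $(\lambda,\hat q)$.

Take $A=b$, so that the left side is $\tau_L\|b\|^2$. Given the sample, Lemma~\ref{lem:clt} and Step 2 let us replace $\ip\psi{\lambda-b}$ by $\|\lambda-b\|Z$. The expectation is then non-positive, because $\nu$ is non-increasing in its first argument and $\ip\psi b$ is centred. Thus $\|b\|\to0$, and $\|\lambda\|_\op\to0$ in probability.

Next take $A=\Pi^\perp\E g$. Lemma~\ref{lem:clt}, with $A_0=A$ and $A_1=\lambda$, shows that the right side of (\ref{eq:mean}) tends to zero. Hence $\|\E g\|\to0$, and $\|g\|_\op\to0$ in probability.

{\em Step 4: sample averages.} Put $X_j^\perp=\ip{\psi_j}{\Pi^\perp g^{(j)}}$. For a bounded Lipschitz function $\omega$ let
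\[
\xi_j=\omega(T_j,X_j,X_j^\perp)-\E_j\omega(T_j,X_j,X_j^\perp).
\]
Deleting observation $2$ changes $\xi_1$ by $o(1)$ in $L^2$, and $\E_2\xi_2=0$. So $\E\xi_1\xi_2\to0$ and $n^{-1}\sum_j\xi_j\to0$ in $L^2$.

By Lemma~\ref{lem:clt}, the empirical law of $(T_j,X_j,X_j^\perp)$ thus approaches that of $(T,\hat\sigma Z,X^\perp)$. Given the sample, these three variables are independent and $X^\perp$ is centred. Second moments converge as well, since $\E T^2<\infty$ and $X_j,X_j^\perp,u_j$ have bounded fourth moments. With (\ref{eq:cav}) this proves (ii).

By (\ref{eq:g}) and (\ref{eq:quad}),
\[
\|\Pi^\perp g\|^2=\frac1n\sum_j\nu_j\ip{\psi_j}{\Pi^\perp g}
=\frac1n\sum_j\nu_jX_j^\perp+\frac f{n^2}\sum_j\nu_j^2+o_P(1).
\]
The first average on the right tends to zero by the independence just shown. This completes (iii).

Finally, $m=\tr(H^{-1}H)$ and $\tau_L\|\lambda\|^2=n^{-1}\sum_j\nu_ju_j$. So $(\hat\sigma,\hat q)$ satisfies, up to $o_P(1)$, the continuous equations
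\[
\gamma=\tau_Lq+q\E\alpha,\qquad \tau_L\sigma^2=\sigma\E\nu Z+q\E\nu^2 .
\]
By tightness it approaches their solution set in $[0,\infty)^2$, which is therefore not empty. Every solution has $q>0$. Gaussian integration by parts gives $\E\nu Z=-\sigma\E\alpha$, so $\gamma\sigma^2=q^2\E\nu^2>0$. This is (\ref{eq:sysL}), and (i) follows.
\end{proof}

Lemmas~\ref{lem:scalar} and \ref{lem:loo} show that (\ref{eq:sys}) has exactly one solution. From now on $V$ refers to that solution. As $L\to\infty$, (\ref{eq:clamp}) gives $\nu\to V$ and $1/\nu\to1/V$, with both dominated by a multiple of $1+T+|Z|$. A diagonal argument therefore yields the following.

\begin{proposition}\label{prop:proxy}
In Case A or B, let $L\to\infty$ sufficiently slowly with $p$. The empirical law of $(T_k,u_k,\nu_k,1/\nu_k)$ converges in probability, in quadratic Wasserstein distance, to the law of $(T,1/V-T,V,1/V)$. Moreover
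\[
\|\lambda\|_\op+\|g\|_\op=o_P(1),\qquad \|\Pi^\perp g\|^2=\frac fn\E V^2+o_P(1).
\]
In Case A, $\|\Pi g\|=O_P(L^{-2})$.
\end{proposition}

In Case A, the second equation in (\ref{eq:sys}) is equivalent to
\begin{equation}\label{eq:TV}
\E TV=1 .
\end{equation}

\section{The empirical likelihood estimator}

\subsection{Existence}

\begin{theorem}\label{thm:exist}
Fix $\varepsilon>0$. If $n\ge(2+\varepsilon)m$, then w.h.p.\ the EL estimator exists. If $2\le n\le(2-\varepsilon)m$, then w.h.p.\ the only feasible vectors are point masses, and the estimator does not exist.
\end{theorem}
\begin{proof}
We begin with the second claim. Since observations with weight zero can be added, we may assume $m/n\to\gamma\in(1/2,\infty)$. Take $\lambda$ from Case B. Suppose that $w$ is feasible and not a point mass. By Proposition~\ref{prop:spread},
\[
\sum_kd_ku_k=c_p\ip\lambda{M_w-C_w}\lesssim\|\lambda\|_\op|d|_1=o_P(1)\,|d|_1 .
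\]
On the other hand, there is a constant $K$ such that, for every $\eta>0$,
\[
\sum_kd_ku_k\ge|d|_1\Big[\eta-K\Big\{\frac1n\sum_k(\eta-u_k)_+^2\Big\}^{1/2}\Big].
\]
The average converges to $\E(\eta-1/V)_+^2\le\eta^2\Pr(V>1/\eta)$. For small fixed $\eta$ the bracket exceeds $\eta/2$ w.h.p., a contradiction.

For the first claim, suppose to begin with that $m/n\to\gamma\in(0,1/2)$, and use Case A. Put $\varphi_k=(\phi_k,\sqrt{T_k}z_k)\in U\times\mathbb R^p$. We show that w.h.p.
\begin{equation}\label{eq:l1}
h(e):=\frac1n\sum_k|\ip{\varphi_k}e|\gtrsim1\quad\text{for all unit vectors }e .
\end{equation}
Lemma~\ref{lem:rip} and the Cauchy--Schwarz inequality show that w.h.p.\ $h$ has a bounded Lipschitz constant. Carbery and Wright (2001) proved that $\Pr(|Q|\le\eta\|Q\|_2)\lesssim\sqrt\eta$ for every non-zero polynomial $Q$ of degree at most two in a normal vector. Given $T$, the polynomial $\ip\varphi e$ has $L^2$ norm $\gtrsim\min(1,\sqrt T)$. Since $\E T^{-1/4}<\infty$, we get $\Pr(|\ip\varphi e|\le\eta)\le K\sqrt\eta$. Consequently
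\[
\Pr\{h(e)\le\delta\eta\}\le2^n(K\sqrt\eta)^{(1-\delta)n}.
\]
Choose $\delta>0$ with $(1-\delta)/2>\gamma$. A net whose mesh is a small multiple of $\delta\eta$ needs at most $(K'/\eta)^{m+p}$ points. For small $\eta$, a union bound proves (\ref{eq:l1}).

The $\nu_k$ do not change when any $z_k$ changes sign. Averaging over signs gives
\begin{equation}\label{eq:sign}
\E\Big|\frac1n\sum_k\nu_k\sqrt{T_k}z_k\Big|^2\lesssim L^2p/n .
\end{equation}
So $n^{-1}\sum_k\nu_k\varphi_k$ has norm $O_P(L^{-2})$ if $L$ grows slowly. Now $h$ is the support function of the set $\{n^{-1}\sum_ka_k\varphi_k:\max_k|a_k|\le1\}$. By (\ref{eq:l1}) there are $a_k$ with
\[
\sum_k(\nu_k+a_k)\varphi_k=0,\qquad\max_k|a_k|=O_P(L^{-2}).
\]
Recall that $\nu_k\ge1/(2L)$. The probability vector $w^\circ_k\propto T_k(\nu_k+a_k)$ is thus positive w.h.p. It has $x_{w^\circ}=0$ and is feasible. By (\ref{eq:TV}),
\begin{equation}\label{eq:w0}
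nw_k^\circ=T_k\nu_k\{1+o_P(1)\}\quad\text{uniformly in }k.
\end{equation}

We have shown that the origin is interior to the convex hull of the $\varphi_k$. This remains true when observations are added. It provides a strictly positive vanishing combination, and hence positive feasible weights, for every larger sample.
\end{proof}

\subsection{Convergence}

The multiplier $\lambda$ is computed without the term $x_wx_w'$. It is nevertheless an approximate dual solution of the original problem, because that term has bounded nuclear norm while $\|\lambda\|_\op\to0$. This identifies every maximizer. For Case A put
\begin{equation}
c=\E V,\qquad r=\E V^2/(\E V)^2 .
\end{equation}
These numbers depend only on $\gamma$ and the law of $R$.

\begin{theorem}\label{thm:limit}
Suppose that $m/n\to\gamma\in(0,1/2)$. For every choice of the maximizer $\hat w$,
\[
\big\|\Sigma^{-1/2}\hat\Sigma_E\Sigma^{-1/2}-cI\big\|_\op\to0,\qquad
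\mathcal L(\hat\Sigma_E)-2r\frac fn\to0
\]
in probability. Moreover, $|\Sigma^{-1/2}(\mu_{\hat w}-\mu)|\to0$ and the empirical law of the $n\hat w_k$ converges to that of $TV$, both in probability.
\end{theorem}
\begin{proof}
Put $v_k=n\hat w_kR_k^2$ and $x=x_{\hat w}$, so that $n^{-1}\sum_kT_kv_k=1$. Comparison with (\ref{eq:w0}) gives
\begin{equation}\label{eq:opt}
\frac1n\sum_k\log(v_k/\nu_k)\ge-o_P(1).
\end{equation}
As $\E|\log T|<\infty$, Proposition~\ref{prop:proxy} now bounds $n^{-1}\sum_k\log(n\hat w_k)$ below by a constant, w.h.p. The inequality of arithmetic and geometric means gives $\prod_kn\hat w_k\le en(1-\max_k\hat w_k)^{n-1}$. Hence $1-\max_k\hat w_k\gtrsim1$ and $v_k\lesssim nd_k$.

By Proposition~\ref{prop:spread}, for small fixed $t_0$ the indices with $T_k<t_0$ carry at most half of $|d|_1$, w.h.p. Since $\sum_kT_kd_k\le1$, we get $|d|_1\le2/t_0$. The same proposition gives, w.h.p.,
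\begin{equation}\label{eq:bounded}
\frac1n\sum_kv_k^2\lesssim1,\qquad |x|^2\le\Big\|\frac1n\sum_kv_kz_kz_k'\Big\|_\op\lesssim1 .
\end{equation}

Feasibility says that $n^{-1}\sum_kv_k\phi_k=c_p\Pi(xx')$. Therefore
\[
\frac1n\sum_kv_k(T_k+u_k)=1+c_p\,x'\lambda x=1+o_P(1).
\]
By Proposition~\ref{prop:proxy}, $n^{-1}\sum_k(T_k+u_k-1/\nu_k)^2\to0$. So (\ref{eq:bounded}) implies that $n^{-1}\sum_kv_k/\nu_k\to1$. Together with (\ref{eq:opt}), this yields
\[
\frac1n\sum_k\Big(\frac{v_k}{\nu_k}-1-\log\frac{v_k}{\nu_k}\Big)=o_P(1).
\]
The summands are non-negative and vanish only at $v_k=\nu_k$. Thus $v_k-\nu_k\to0$ in empirical measure. These differences have bounded mean square, and $\E T^2<\infty$, so
\begin{equation}\label{eq:L1}
\frac1n\sum_k(1+T_k)|v_k-\nu_k|=o_P(1).
\end{equation}

We next show that $x=n^{-1}\sum_kv_k\sqrt{T_k}z_k$ is small. By the Cauchy--Schwarz inequality,
\[
\Big|\frac1n\sum_k(v_k-\nu_k)\sqrt{T_k}z_k\Big|^2\le
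\frac1n\sum_kT_k|v_k-\nu_k|\cdot\Big\|\frac1n\sum_k(v_k+\nu_k)z_kz_k'\Big\|_\op .
\]
The last factor is bounded by Lemma~\ref{lem:rip}. With (\ref{eq:L1}) and (\ref{eq:sign}) we get $|x|\to0$.

Consequently $\|n^{-1}\sum_k(v_k-\nu_k)\phi_k\|\le c_p|x|^2+\|\Pi g\|\to0$. The second inequality in Lemma~\ref{lem:rip} now strengthens (\ref{eq:L1}) to $n^{-1}\sum_k(v_k-\nu_k)^2\to0$. The first inequality then gives
\[
C_{\hat w}=\Big(\frac1{np}\sum_kv_k|z_k|^2\Big)I+g/c_p+o_P(1)
\]
in Frobenius norm. The coefficient of $I$ tends to $\E V$, the matrix $g$ has trace zero, and $c_p^{-2}\to2$. All the claims follow from Proposition~\ref{prop:proxy}.
\end{proof}

\section{Comparison of the three estimators}

\subsection{Bias and error of empirical likelihood}

\begin{theorem}\label{thm:bias}
Let $0<\gamma<1/2$.
\begin{enumerate}
\item If $R$ is constant, then $c=1$. Otherwise $1/\E R^{-2}<c<1$.
\item For every law of $R$, we have $1<r\le11/\gamma^2$.
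\item As $\gamma\uparrow1/2$, we have $c\to1/\E R^{-2}$ and $r\to\pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $D(t)=t\,\E V(t+\sigma Z,q)-1$. Then $\E D(T)=0$ by (\ref{eq:TV}). We have $aV=1-qV^2$ and $\partial_aV=-V^2/(1+qV^2)$. Integration by parts gives
\[
D(t)=\E\beta(t+\sigma Z),\qquad \beta(a)=\frac{V^2(\sigma^2-q-q^2V^2)}{1+qV^2}\bigg|_{V=V(a,q)} .
\]
Since $\beta$ cannot be negative everywhere, $\sigma^2>q$. The function $V(a,q)$ decreases from $\infty$ to $0$ in $a$, so $\beta(a)$ has the sign of $a-a_0$ for some $a_0$. Dividing $D(t)$ by the $\mathcal N(t,\sigma^2)$ density at $a_0$ gives
\[
\int\beta(a)\,e^{(a-a_0)t/\sigma^2}e^{(a_0^2-a^2)/(2\sigma^2)}\,da,
\]
which is strictly increasing in $t$.

If $R$ is constant, then $T=1$ and $c=1$ by (\ref{eq:TV}). Otherwise $\E D(T)=0$ forces $D(t)$ to have the sign of $t-t_0$ for some $t_0>0$. As $\E T^{-1}=1$,
\[
c-1=\E\{D(T)/T\}=\E\{D(T)(1/T-1/t_0)\}<0 .
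\]
Also $\E(V\mid T)$ is strictly decreasing, so $1=\E TV<c\,\E T$. This proves (i).

The variable $\xi=qV/\sigma$ is not constant, so $r>1$. It satisfies $\E\xi^2=\gamma$ and $0<\xi\le Z_-+\sqrt q/\sigma\le Z_-+1$. H\"older's inequality gives $\gamma^3\le(\E\xi)^2\E(1+Z_-)^4\le11(\E\xi)^2$. Since $r=\gamma/(\E\xi)^2$, this proves (ii).

Finally, (\ref{eq:sys}) gives $\E VZ_-\ge-\E VZ=\sqrt\gamma\|V\|_2$. Hence
\[
\big\|V/\|V\|_2-\sqrt2Z_-\big\|_2^2\le2-2\sqrt{2\gamma}\to0 .
\]
Therefore $r\to(\sqrt2\,\E Z_-)^{-2}=\pi$, and $1/c=\E TV/\E V\to\E T$.
\end{proof}

\begin{remark}[Correcting the scale]\rm
We have $\tr(\Sigma^{-1}S)/p\to1$ in probability. By Theorem~\ref{thm:limit}, the estimator
\[
\tilde\Sigma_E=p^{-1}\tr(\hat\Sigma_E^{-1}S)\,\hat\Sigma_E
\]
therefore satisfies $\|\Sigma^{-1/2}\tilde\Sigma_E\Sigma^{-1/2}-I\|_\op\to0$. It has the same zeros and shape error as $\hat\Sigma_E$. The correction does not use the law of $R$, and no fourth moment is required.
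\end{remark}

\subsection{Maximum likelihood and dual estimation}

\begin{theorem}\label{thm:ml}
Suppose that $\kappa=\E R^4<\infty$. Both $\hat\Sigma=\hat\Sigma_M$ and $\hat\Sigma=\hat\Sigma_D$ satisfy
\[
\|\hat C-I\|_\op=o_P(1),\qquad \|\hat C-I\|=O_P(1),\qquad \mathcal L(\hat\Sigma)=2\kappa\frac fn+o_P(1).
\]
\end{theorem}
\begin{proof}
Put $g_0=n^{-1}\sum_kR_k^2\psi_k$ and $s=(np)^{-1}\sum_kR_k^2|z_k|^2=1+O_P(n^{-1/2})$. Then $\Sigma^{-1/2}S\Sigma^{-1/2}=sI+g_0/c_p+o_P(1)$ in Frobenius norm. We claim that
\[
\|g_0\|=O_P(1),\qquad \|\Pi g_0\|_\op+\|\Pi^\perp g_0\|_\op=o_P(1),\qquad \|\Pi^\perp g_0\|^2=\kappa f/n+o_P(1).
\]
Discarding the terms with $R_k>K$ changes $g_0$ by $O(\E R^41\{R>K\})$ in mean square, so it suffices to treat bounded $R$. The first assertion follows from (\ref{eq:mom}) and the second from Lemma~\ref{lem:mart}. For the third, expand the square. The diagonal terms give $\kappa f/n+o_P(1)$, and the rest is centred with variance $O(f/n^2)$.

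By equivariance we may replace $S$ by $s^{-1}\Sigma^{-1/2}S\Sigma^{-1/2}$ and optimize over positive definite $\Omega\perp U$. Write $S=\Omega_0+\Xi$ with $\Xi=\Pi S$. Both $\Omega_0-I$ and $\Xi$ have Frobenius norm $O_P(1)$ and operator norm $o_P(1)$. Since $\Omega_0=I+\Pi^\perp g_0/(sc_p)+o_P(1)$, it is enough to prove $\|\hat\Omega-\Omega_0\|\to0$ for each optimizer.

Let $\Phi(A)=\tr A-\log\det A-p$. Separating the eigenvalues of a positive definite $A$ at $2$ gives
\begin{equation}\label{eq:Phi}
|\ip{A-I}B|\lesssim\|B\|\,\Phi(A)^{1/2}+\|B\|_\op\Phi(A).
\end{equation}
A bound on $\Phi(A)$ bounds $\|A-I\|$, $\|A^{-1}\|_\op$ and $\tr(A+A^{-1}-2I)$.

For ML, comparison with $I$ gives $\Phi(\hat\Omega^{-1})+\ip{\hat\Omega^{-1}-I}{S-I}\le0$. So $\Phi(\hat\Omega^{-1})=O_P(1)$ by (\ref{eq:Phi}). For $\Omega=\hat\Omega$ or $\Omega_0$, the matrix $\Omega^{-1}+\Omega-2I$ is positive semi-definite with trace $O_P(1)$, whence
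\[
\ip{\Omega^{-1}}\Xi=\ip{\Omega^{-1}+\Omega-2I}\Xi=o_P(1).
\]
Comparison with $\Omega_0$ now gives $\Phi(\Omega_0^{1/2}\hat\Omega^{-1}\Omega_0^{1/2})=o_P(1)$, as required.

For the dual estimator, comparison with $I$ likewise gives $\Phi(\hat\Omega)=O_P(1)$. In Frobenius norm $\Omega_0^{-1}-S^{-1}=\Xi+o_P(1)$, and $\Xi$ is orthogonal to $\hat\Omega-\Omega_0$. Comparison with $\Omega_0$ gives
\[
\Phi(\Omega_0^{-1/2}\hat\Omega\,\Omega_0^{-1/2})\le\ip{\hat\Omega-\Omega_0}{\Omega_0^{-1}-S^{-1}}=o_P(1).\qedhere
\]
\end{proof}

When $f$ is also of order $p^2$, the ratio of the shape error of EL to that of either competitor thus tends to $r/\kappa$.

\begin{example}\rm
For normal data $\kappa=1$. The price of EL is then the factor $r>1$, which tends to $\pi$ at the existence threshold.

For the $t$ distribution with $\ell$ degrees of freedom, $\E R^{-2}=\ell/(\ell-2)$. So $(\ell-2)/\ell<c<1$, and at the threshold $c\Sigma$ becomes the dispersion matrix. For $t_5$, the case simulated by Chaudhuri et al.\ (2007), the downward bias approaches $40\%$.

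If $\ell>4$, then $\kappa=(\ell-2)/(\ell-4)$. For each $\gamma$, Theorem~\ref{thm:bias}(ii) shows that $r/\kappa\to0$ as $\ell\downarrow4$. Close to the threshold, EL has the smaller shape error if $\ell<4+2/(\pi-1)\approx4.93$, and the larger if $\ell$ exceeds this value.
\end{example}

\section{Discussion}

Empirical likelihood needs two observations for each prescribed zero. Existence does not make the estimator reliable, however. For non-normal mixtures, $\|\hat C-I\|^2$ grows like $(1-c)^2p$, while it stays bounded for ML and dual estimation when $\kappa<\infty$. In this loss, the advantage of EL seen in low-dimensional simulations is reversed. The bias is confined to one scalar and is easily removed. The corrected estimator has a limiting shape error that is bounded however heavy the tails are.

The graph entered the proofs only through the dimension of $U$ and the fact that its elements have trace zero. The results therefore hold for any homogeneous linear hypothesis on $\Sigma$ that imposes order $p^2$ constraints, such as Toeplitz structure.

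Some cases remain open. We have not treated the window $n=2m+o(m)$, graphs with $m=o(p^2)$, or distributions outside (\ref{eq:model}). For sparse graphs such as the chain, the threshold and the bias apply in full, but all three shape errors tend to zero and our formulas do not give their ratios. Finally, the theorems describe global maximizers and do not guarantee that a given algorithm finds one.

\end{document}
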